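\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KSD}{\operatorname{KSD}}

\title{Identifying Implicit Generative Models from\\
Rank Statistics via a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A univariate implicit generative model can be trained by making the rank of a
data point among $K$ model samples as uniform as possible. De Frutos et al.\
(2024) justify this criterion with a converse theorem: if the rank is uniform
for every $K$, then the model and data densities agree almost everywhere.
Earlier proofs show that a probability integral transform is uniform, through
the moment problem or through convergence in distribution, and then undo the
transform. In this work, we prove the full theorem without either stage. We
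compare the rank with the number of model samples below a fixed point, and
apply a union bound and Chebyshev's inequality. The same inequality bounds the
Kolmogorov--Smirnov distance between model and data when $K$ is finite and the
rank is only approximately uniform.
\end{abstract}

\section{Introduction}

An implicit generative model supplies samples but no tractable probability
density function (pdf), so it has to be fitted by comparing samples with data.
The invariant statistical loss (ISL) of \citet{isl} makes this comparison
through ranks. When the model is correct, the rank of an observation among $K$
model samples is uniform, whatever the pdf of the data.

The main theoretical result of that paper, its Theorem~3, is the converse: no
incorrect model yields uniform ranks for all $K$. Its proof concerns the random
variable (r.v.) $\tilde F(y)$, where $y$ is the observation and $\tilde F$ is
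the cumulative distribution function (cdf) of the model. A lemma of
\citet{elvira} gives the moments of $\tilde F(y)$. Uniqueness in the Hausdorff
moment problem, used implicitly, shows that this r.v.\ is uniform. The
inversion theorem then identifies the law of $y$.

In this work, we compare the two cdf's directly at a fixed point $x$. If
$y\le x$, then the rank of $y$ is at most the number of model samples in
$(-\infty,x]$. That number is about $K\tilde F(x)$, and a uniform rank is this
small with probability about $\tilde F(x)$. Hence
$\Prob(y\le x)\le\tilde F(x)$, and a change of sign gives the opposite
inequality. The rigorous version is the single display \eqref{eq:key}. It uses
no lemma on rank statistics, no approximation or weak convergence theorem, and
no inverse cdf. Section~\ref{sec:related} compares it with the shortest forms
of the earlier proofs and credits the ideas it shares with them.

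\section{Preliminaries}

This section fixes the notation and records the only estimate that we need.

\subsection{Problem statement}

Let $p$ and $\tilde p$ be arbitrary pdf's on $\mathbb{R}$, with cdf's $F$ and
$\tilde F$. For $K\ge1$, let $y\sim p$ and
$\tilde y_1,\ldots,\tilde y_K\sim\tilde p$ be independent. The rank statistic
and its probability mass function are
\[
A_K:=\#\{i:\tilde y_i<y\},\qquad
\Q_K(n):=\Prob(A_K=n),\quad n=0,\ldots,K.
\]
Ties have probability zero, because the r.v.'s are independent and have pdf's.
We call $A_K$ \emph{uniform} if $\Q_K(n)=\frac1{K+1}$ for all $n$. The problem
is to deduce $p=\tilde p$ almost everywhere from the uniformity of every $A_K$.

\subsection{Chebyshev's inequality for a count}

If $S$ is a sum of $K$ independent indicators with common mean $u$, then $S/K$
has mean $u$ and variance $u(1-u)/K\le 1/(4K)$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
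\Prob(S>tK)\le\frac{1}{4K(t-u)^2}\qquad\text{for every } t>u.
\end{equation}

\section{Uniform rank statistics}

Sections~\ref{sec:exact} and~\ref{sec:approx} recall the two forward results
and their known proofs, for context only. Section~\ref{sec:converse} gives the
new proof of the converse, which uses neither of them. The three theorems are
numbered as in \citet{isl}.

\subsection{Exactly uniform ranks}\label{sec:exact}

\begin{theorem}\label{thm:exact}
The statistic $A_K$ is uniform whenever $p=\tilde p$.
\end{theorem}

\begin{proof}
The $K+1$ r.v.'s are exchangeable and almost surely distinct, so $y$ is equally
likely to take each position when they are sorted.
\end{proof}

\subsection{Approximately uniform ranks}\label{sec:approx}

\begin{theorem}\label{thm:approx}
If $\int|p-\tilde p|\le\epsilon$, then
$\big|\Q_K(n)-\frac1{K+1}\big|\le\epsilon$ for $n=0,\ldots,K$.
\end{theorem}

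\begin{proof}
Following \citet{isl}, let $h_n(v)\in[0,1]$ be the probability that exactly $n$
of the $\tilde y_i$ are smaller than $v$. Then $\int h_np=\Q_K(n)$, while
$\int h_n\tilde p=\frac1{K+1}$ by Theorem~\ref{thm:exact}. These integrals
differ by at most $\int|p-\tilde p|$.
\end{proof}

\subsection{The converse theorem}\label{sec:converse}

We now turn to the main result.

\begin{theorem}\label{thm:converse}
If $A_K$ is uniform for every $K\ge1$, then $p=\tilde p$ almost everywhere.
\end{theorem}

\begin{proof}
Fix $x\in\mathbb{R}$ and $t>\tilde F(x)$, and let
$S_K:=\#\{i:\tilde y_i\le x\}$. If $y\le x$, then $A_K\le S_K$, so either
$A_K\le tK$ or $S_K>tK$. Therefore
\begin{equation}\label{eq:key}
F(x)\;\le\;\Prob(A_K\le tK)+\Prob(S_K>tK)
\;\le\;\frac{tK+1}{K+1}+\frac{1}{4K\,(t-\tilde F(x))^2},
\end{equation}
by the uniformity of $A_K$ and by \eqref{eq:cheb} with $u=\tilde F(x)$. The
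right-hand side tends to $t$ as $K\to\infty$. Since $t>\tilde F(x)$ was
arbitrary, $F(x)\le\tilde F(x)$.

Changing the signs of $y$ and of all the $\tilde y_i$ turns $A_K$ into $K-A_K$
almost surely, which is again uniform. The inequality just proved, applied to
the negated r.v.'s at the point $-x$, reads $1-F(x)\le1-\tilde F(x)$. Thus
$F=\tilde F$, and two pdf's with the same cdf agree almost everywhere.
\end{proof}

The points where $\tilde F(x)\in\{0,1\}$ and the intervals where $\tilde F$ is
constant need no separate treatment. The proof also uses very little of the
joint law. Pairwise independence of the $\tilde y_i$ suffices for
\eqref{eq:cheb}, and their independence from $y$ serves only to exclude ties.

\section{The invariant statistical loss at finite $K$}

Training uses a finite $K$ and reaches only approximate uniformity. The
argument behind \eqref{eq:key} covers this case as well. Define the
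Kolmogorov--Smirnov distance and its counterpart for ranks,
\[
\KSD:=\sup_{x}|F(x)-\tilde F(x)|,\qquad
D_K:=\max_{0\le n\le K}\Big|\Prob(A_K\le n)-\frac{n+1}{K+1}\Big|.
\]

\begin{theorem}\label{thm:finite}
For all pdf's $p,\tilde p$ and every $K\ge1$,
\[
D_K\;\le\;\KSD\;\le\;D_K+2K^{-1/3}.
\]
\end{theorem}

We defer the proof to the Appendix. With exact rank probabilities and the
$\ell_1$ norm, the ISL is
$\mathcal{L}_K:=\sum_{n=0}^K\big|\Q_K(n)-\frac1{K+1}\big|$. The total variation
distance between $\Q_K$ and the uniform law equals $\frac12\mathcal{L}_K$ and
is at least $D_K$. Consequently,
\[
\KSD\le\tfrac12\mathcal{L}_K+2K^{-1/3},
\]
with no assumption on smoothness, tails or supports.

\section{Related Work}\label{sec:related}

The earlier proofs that we know of follow two routes. Both pass through the
statement that $\tilde F(y)$ is uniform on $[0,1]$.

The first route uses moments. \citet[Section~4.1]{elvira} introduced it to
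obtain the converse for the predictive densities of a particle filter, and
\citet{isl} follow it. Later papers on the ISL quote the theorem or refer to
that proof \citep{robust,dual,stein}. The moment lemma can be shortened to the
identity $\E[\tilde F(y)^K]=\Q_K(K)$, but the appeal to the moment problem
remains, and it contains the difficulty. Indeed, let $\tilde p$ be uniform on
$[0,1]$ and let $p$ vanish outside $[0,1]$. Then
$\Q_K(n)=\binom Kn\E[y^n(1-y)^{K-n}]$, so Theorem~\ref{thm:converse} says
precisely that no other pdf on $[0,1]$ has the moments of the uniform one.

The second route uses the limit of the normalized rank, and it is the closest
to ours. \citet[Theorem~3.1]{saad} prove the converse for discrete
distributions with random tie-breaking, by passing to the limit in an empirical
cdf and applying a generalized inverse. \citet[Theorems~2 and~5]{modrak} obtain
a more general version, for simulation-based calibration, by passing from
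sample ranks to continuous ranks and then to cdf's. Reduced to our setting,
this route has three steps. One conditions on $y$ and applies the law of large
numbers to get $A_K/K\to\tilde F(y)$. One then passes to convergence in
distribution to identify the law of $\tilde F(y)$. Finally, one recovers the
law of $y$, allowing for the fact that $\tilde F$ need not be injective. Our
proof shares with this route the idea that a binomial count concentrates. The
simplification comes from counting below a deterministic point. There is then
nothing to condition on, no limiting r.v.\ to identify and no transform to
undo.

Both of our tools are classical. Chebyshev's inequality for a binomial count is
the basis of the proof of the Weierstrass theorem by \citet{bernstein}, and of
the treatment of the Hausdorff moment problem in \citet[Chapter~VII]{feller}.
A self-contained moment proof along those lines thus already includes
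\eqref{eq:cheb} as one of its steps. The splitting of an event in
\eqref{eq:key} is the familiar device from the proof of Slutsky's lemma.

For finite $K$, \citet{dual} and \citet{stein} give approximation bounds for
density ratios and $f$-divergences, under regularity assumptions on the density
ratio. Theorem~\ref{thm:finite} concerns a weaker distance and needs no such
assumption. Its lower bound is a standard order-statistic argument; see
\citet{paul} for related inequalities.

\section{Conclusion and Future Work}

We have proved that uniform ranks identify a univariate pdf using one
comparison of counts, a union bound and the variance of a binomial r.v. The
same steps show that the ISL at a single value of $K$ controls the
Kolmogorov--Smirnov distance, up to an explicit error. We have not optimized
the rate $K^{-1/3}$. The bound concerns exact rank probabilities, and it would
be useful to extend it to the smoothed empirical histogram that is minimized in
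practice.

\appendix
\section{Deferred proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For the upper bound, note that every $t\ge0$ satisfies
\[
\Prob(A_K\le tK)\le t+\frac1{K+1}+D_K .
\]
This is trivial for $t\ge1$. For $t<1$ it follows from the definition of $D_K$
with $n=\lfloor tK\rfloor$. The first inequality in \eqref{eq:key} does not use
uniformity. We apply it with $t=\tilde F(x)+K^{-1/3}$ and use \eqref{eq:cheb}
to obtain
\[
F(x)-\tilde F(x)\le D_K+K^{-1/3}+\frac1{K+1}+\frac14K^{-1/3}
\le D_K+2K^{-1/3},
\]
where the last step uses $K+1\ge2\sqrt K\ge2K^{1/3}$. Replacing $A_K$ by
$K-A_K$ leaves $D_K$ unchanged. Indeed, the term $n=K$ in its definition always
vanishes, and for $0\le n<K$,
\[
\Prob(K-A_K\le n)-\frac{n+1}{K+1}=\frac{K-n}{K+1}-\Prob(A_K\le K-n-1).
\]
The change of sign used for Theorem~\ref{thm:converse} therefore gives the same
bound for $\tilde F(x)-F(x)$.

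For the lower bound, fix $0\le n<K$ and let $r$ be the $(n+1)$-th smallest of
the $\tilde y_i$. Then $A_K\le n$ if and only if $y\le r$, so
$\Prob(A_K\le n)=\E[F(r)]$ by independence. The same identity for an
observation drawn from $\tilde p$, together with Theorem~\ref{thm:exact}, gives
$\frac{n+1}{K+1}=\E[\tilde F(r)]$. Hence
\[
\Big|\Prob(A_K\le n)-\frac{n+1}{K+1}\Big|
=\big|\E[F(r)-\tilde F(r)]\big|\le\KSD. \qedhere
\]
\end{proof}

\end{document}
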